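# One Denoising Path Determines the Target: What a Single Flow-Matching Trajectory Can and Cannot See

Claude

*Autonomous unpublished manuscript*

## Abstract

The bend of a single denoising path is a useful signal of flow-matching (FM) uncertainty. One path is nevertheless regarded as a partial view of the target distribution, and for certain symmetric Gaussians it provably cannot identify even the total variance. We show that such ambiguity is exceptional. Let the target be any weighted set of $N\ge3$ points in general position in $\mathbb R^D$. If $N\ge D$, then for almost every noise seed, **an arbitrarily short piece of one exact path determines the target among all distributions of bounded support**. The threshold is sharp. For $N<D$, the only thing a path can miss is dispersion orthogonal to both the data and the seed. We deduce that, in every dimension, a topologically generic bounded target is determined by almost every one of its paths. The proof continues the path to complex time and shows that no nonzero entire function vanishes on it.

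## 1 Introduction

> *Ex ungue leonem.* ("From the claw, the lion.")
> — Latin proverb

An FM policy turns a noise seed into an action by integrating a velocity field (Lipman et al. 2023). Rao et al. (2026) observed that the path computed along the way carries information about the actions that were *not* sampled. Their statistic $\mathrm{accel}$, a normalized total variation of the velocity, tracks the spread obtained by repeated resampling.

They also identify an obstacle. If the target is dispersed orthogonally to the seed, the path can be perfectly straight, so they treat one path as a directionally incomplete observation. A later study exhibits Gaussian targets whose total variance cannot be identified even from a complete noiseless path (*Stable but Wrong*, 2026). Counting seems to agree: a path consists of $D$ functions of one variable, while a target is a function of $D$ variables. Both examples rely on exact symmetry, however. This leaves a basic question: *how much of an ordinary target is determined by one denoising path?*

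The answer is all of it. Our contributions are as follows.

- **A rigidity theorem for denoising paths.** For a full-dimensional finite target in general position with $D\ge2$, almost every path satisfies no nontrivial entire equation (Theorem 1).
- **Identification of a dataset, with a sharp threshold.** One path determines the number, positions and weights of $N\ge3$ points exactly when $N\ge D$. Below this threshold we locate the blind spot (Theorem 2).
- **Identification of a typical target.** The bounded targets determined by almost every path form a dense $G_\delta$ set. On the line, every bounded target belongs to it (Theorem 3).

## 2 The Rigidity of a Denoising Path

### 2.1 Preliminaries

**Setup.** A *target* is a probability measure $p$ of bounded support on $\mathbb R^D$, such as the action distribution at a fixed observation. With independent $x_0\sim\mathcal N(0,I)$ and $x_1\sim p$, put $x_s=sx_1+(1-s)x_0$. The denoising path solves
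$$x'(s)=\frac{\mathbb E[x_1\mid x_s=x(s)]-x(s)}{1-s},\qquad x(0)=x_0,$$
and $x(s)$ has the law of $x_s$. In the coordinates $t=s/(1-s)$ and $z=x/(1-s)$, this reads
$$z'(t)=m_p(z,t):=\frac{M_p(z,t)}{F_p(z,t)},\qquad z(0)=x_0, \tag{1}$$
where
$$F_p(z,t)=\int e^{-(z-ta)^2/2}\,p(da),\qquad M_p(z,t)=\int a\,e^{-(z-ta)^2/2}\,p(da).$$
We extend the dot product *bilinearly* to $\mathbb C^D$ and write $z^2=z\cdot z$. Then $F_p$ and $M_p$ are entire on $\mathbb C^{D+1}$.

**Defining identification.** A target $q$ *reproduces* the path of $p$ from $x_0$ if the two paths from $x_0$ agree on some open time interval. They then agree at all times, by analyticity. The path *determines* $p$ if no other target reproduces it. The competitor $q$ may depend on the seed and need not be discrete.

**General position.** A finite set with affine hull of dimension $r$ is in *general position* if any $k$ of its points, $2\le k\le r+1$, are affinely independent and the smallest sphere through them passes through no other point of the set. Independent samples from any density have this property almost surely. The weights on the points can be any positive numbers summing to one.

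### 2.2 What Does One Path Reveal on the Line?

Let $D=1$, and let $\Phi$ be the standard normal distribution function. By (1), the quantile $\int\Phi(z(t)-ta)\,p(da)$ stays equal to $\Phi(x_0)$. Suppose that $q\ne p$ reproduces the path. Let $k\ge1$ be the first order at which their moments differ, say by $\Delta$. Taylor expansion gives
$$0=\int\Phi(z(t)-ta)\,(p-q)(da)=\frac{(-t)^k}{k!}\,\Delta\,\Phi^{(k)}(x_0)+O(t^{k+1}).$$
Thus $x_0$ is a zero of the Hermite polynomial $\mathrm{He}_{k-1}$, and we have:

> **Proposition 1 (One dimension).** *Every target on $\mathbb R$ is determined by its path from any seed that is not a zero of a Hermite polynomial.*

In higher dimensions this argument fails. Each Taylor coefficient of the path supplies only $D$ equations, against roughly $k^{D-1}$ moments of order $k$.

### 2.3 Which Equations Can a Path Satisfy?

If $q$ reproduces the path of $p$, then every component of the entire map
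$$F_qM_p-F_pM_q \tag{2}$$
vanishes along the curve $(z(t),t)$. Our main result excludes all nontrivial equations of this kind at once.

> **Theorem 1 (Rigidity).** *Let $D\ge2$. Let $p$ have finite support in general position, with affine hull $\mathbb R^D$. For almost every seed, every entire function $G:\mathbb C^{D+1}\to\mathbb C$ satisfying $G(z(t),t)=0$ on some open interval is identically zero.*
> *(zero on one path $\Rightarrow$ zero everywhere)*

In particular, no nonconstant ratio of entire functions is conserved by the flow. The conserved quantile of Section 2.2 has no such analogue even for three points in the plane.

**Proof outline.** The complete proof is in Appendix A. The real path ends at one atom. We continue it to large complex times with $\arg t\approx\pi/4$, where the Gaussian weights of the other atoms stop decaying. In this regime, space splits into cones, one for each other atom. Within a cone, the continued path moves along complex lines parallel to that atom's displacement. On a wall between two cones it can use either direction.

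The function $G$ must vanish on everything reached in this way. Small loops on one wall produce a one-parameter family of solutions on which $G$ vanishes. General position then supplies further walls, each adding a dimension, until the family fills an open set.

## 3 From One Path to the Whole Target

### 3.1 When Does One Path Determine a Dataset?

> **Theorem 2 (Finite targets).** *Let $p$ have $N\ge3$ atoms $a_0,\dots,a_{N-1}\in\mathbb R^D$ in general position, and put*
> $$L=\operatorname{span}\{x_0,\ a_1-a_0,\ \dots,\ a_{N-1}-a_0\}.$$
> *(a) For almost every seed, any target reproducing the path has the same orthogonal projection onto $L$ as $p$.*
>
> *(b) If $N\ge D$, almost every path determines $p$.*
>
> *(c) If $N<D$, no path determines $p$.*
>
> *(the only blind directions are those in $L^\perp$)*

*Proof.* The case $D=1$ is Proposition 1, so let $D\ge2$. Translating the target by $b$ changes $z(t)$ to $z(t)+tb$. We may therefore take $a_0=0$. The atoms then span a subspace $U$ of dimension at least two.

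Write $z=(z_U,z_\perp)$. Along the path, $z_\perp$ equals a constant $c$, and $z_U$ is the path of $p$ viewed as a target in $U$. Suppose that $q$ reproduces the path. Theorem 1, applied in $U$ to (2), gives
$$m_q(z_U,c,t)=m_p(z_U,c,t)\in U\qquad\text{for all }z_U\in U,\ t>0. \tag{3}$$

Since $\nabla_z\log F=tm-z$, the functions $F_q(\cdot,c,t)$ and $F_p(\cdot,c,t)$ are proportional. Gaussian convolution is injective. Hence the projection of $e^{-|c-ta_\perp|^2/2}q(da)$ onto $U$ is proportional to $p$. Letting $t\to0$ shows that $q$ projects onto $p$.

Equation (3) also gives $c\cdot M_q(z_U,c,t)=0$. Integrating over $z_U$ yields
$$\int(c\cdot a)\,e^{-|c-ta_\perp|^2/2}\,q(da)=0.$$
Differentiating at $t=0$ gives $\int(c\cdot a)^2q(da)=0$. As $L=U+\mathbb Rc$, this proves (a).

If $N\ge D$, then $\dim U\ge D-1$, so $L=\mathbb R^D$ for almost every seed. This proves (b).

If $N<D$, then $L^\perp\neq\{0\}$. Take $q=p\otimes\nu$ on $L\oplus L^\perp$, where $\nu\ne\delta_0$ is bounded and symmetric about zero. The $L^\perp$-component of the path starts at zero and stays there, because $m_\nu(0,t)=0$. So $q$ reproduces the path. $\square$

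The exact minimizer of the FM loss on a finite training set is the field of its empirical distribution. Under the hypotheses of (b), one path of that minimizer determines the entire training set.

### 3.2 What About a Typical Target?

Let $K=[-1,1]^D$. Give the set $\mathcal P(K)$ of probability measures on $K$ the Wasserstein metric $W_1$, which makes it compact.

> **Theorem 3 (Generic targets).** *In every dimension, the targets $p\in\mathcal P(K)$ that are determined by almost every path form a dense $G_\delta$ set. For $D=1$, this set is all of $\mathcal P(K)$.*

*Proof.* For an integer $n\ge1$, let $\mathcal B_n$ consist of the pairs $(p,x_0)$ with $|x_0|\le n$ whose path is reproduced by some $q\in\mathcal P(nK)$ with $W_1(p,q)\ge1/n$. Paths on $0\le t\le1$ depend continuously on the target and the seed. Since $\mathcal P(nK)$ is compact, $\mathcal B_n$ is closed.

By the reverse Fatou lemma, $p\mapsto\operatorname{Leb}\{x_0:(p,x_0)\in\mathcal B_n\}$ is upper semicontinuous. Its zero set is therefore a $G_\delta$. The set in the theorem is the intersection of these zero sets. By Theorem 2, it contains every finite target in general position with at least $\max(D,3)$ atoms, and these are dense. The last claim is Proposition 1. $\square$

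## 4 Case Studies

### 4.1 When Does a Full-Dimensional Target Stay Hidden?

Genericity cannot be dropped from Theorem 3. Let $p$ be uniform on the unit ball, with $D\ge3$. Given any seed, choose coordinates $(y_1,\dots,y_D)$ in which it lies on the third axis. The path stays on that axis.

Now put $q(dy)=(1+y_1y_2)\,p(dy)$. Reflecting $y_1$ or $y_2$ shows that $F_q=F_p$ and $M_q=M_p$ on the axis. Thus $q$ reproduces the path, although it has a different covariance.

### 4.2 What Survives Discretization?

**A fixed step count leaves ambiguity.** Matching $T$ Euler velocities imposes the $TD$ linear conditions
$$\int\bigl(a-m_p(z_k,t_k)\bigr)\,e^{-(z_k-t_ka)^2/2}\,q(da)=0,\qquad 0\le k<T.$$
If $p$ has more than $TD+1$ support points, some small nonzero reweighting of $p$ preserves these conditions and the total mass.

**The ambiguity vanishes with resolution.** Suppose that the path from $x_0$ determines $p\in\mathcal P(K)$, and fix a prefix $[0,\tau]$ with $0<\tau<1$. Let $q_T\in\mathcal P(K)$ be any targets whose $T$-step Euler iterates from $x_0$ agree with those of $p$ on this prefix up to a uniform $o(1)$ error. Then $W_1(q_T,p)\to0$.

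Indeed, the fields of targets in $\mathcal P(K)$ are uniformly Lipschitz on bounded sets for $s\le\tau$, so Euler's method converges uniformly over the class. Every limit point of $q_T$ therefore reproduces the exact path and equals $p$. In particular, the whole covariance matrix can be estimated consistently from **one seed**.

## 5 Related Work

**Uncertainty from field geometry.** Second-order Tweedie identities express the posterior covariance through the Jacobian of the denoiser or velocity field (Manor and Michaeli 2024; *Uncertainty in a Single Pass*, 2026). They require derivatives transverse to the path. Rao et al. (2026) use the path alone and prove that the expected $\mathrm{accel}$ is locally monotone in the spread. The closest result on the information in a complete path is negative. *Stable but Wrong* (2026, §3.4) considers $\mathcal N(0,I+3\Pi)$ in $\mathbb R^3$, with $\Pi$ an unknown projector of rank one or two, and finds minimax error $1-1/\sqrt2$ for identifying the rank. We know of no earlier positive result against arbitrary bounded competitors.

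**Identification from one trajectory.** Reducing ODE identification to sets of uniqueness is an idea used by Scholl et al. (2022). Shumaylov et al. (2025) obtain real-analytic uniqueness from chaotic attractors of large dimension, and relate its failure to first integrals and other semi-invariants. Boullé et al. (2026) prove a zero–one law for analytic systems given by a dictionary of terms. These results do not give Theorem 1. Our competitors form an infinite-dimensional class, and the graph of a denoising path is *not* a real-analytic uniqueness set, since $(z,t)\mapsto z-z(t)$ vanishes on it.

**Complex-time methods.** Continuing solutions in complex time to rule out first integrals is classical (Ziglin 1982). We borrow this general strategy, but no theorem from that theory. The condition $d_j\in C_j$ in our proof is the neighbor relation of Gabriel and Sokal (1969).

## 6 Conclusions

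For a typical target, one exact denoising path determines everything that resampling could reveal. For $N\ge3$ points in general position, the dividing line is exactly $N=D$.

**Limitations and Future Work.** Our results concern the exact FM field. They give neither a stability rate nor an efficient decoder, and we expect reconstruction to be severely ill-conditioned. Theorem 3 is a statement about Baire category and does not decide any particular smooth density when $D\ge2$. It remains open which features of a target can be recovered stably from ten steps of a learned field.

## Appendix A: A Complete Proof of Rigidity

### A.1 Setup

Translate one atom to the origin. Write the atoms as $d_0=0,d_1,\dots,d_{N-1}$, with weights $w_l>0$, and put
$$\rho_l(z,t)=w_l\,e^{-(z-td_l)^2/2},\qquad d_l^*=d_l/|d_l|^2\quad(l\ge1).$$
The corresponding shear of $(z,t)$ preserves entire functions. General position has three consequences.

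- **(G1)** Any $D$ of the vectors $d_l$, $l\ge1$, are linearly independent.
- **(G2)** Let $S$ be a set of between $1$ and $D$ nonzero indices. Let $c_S\in\operatorname{span}\{d_l:l\in S\}$ satisfy $c_S\cdot d_l^*=1$ for $l\in S$. Then $c_S\cdot d_l^*\ne1$ for all other $l\ge1$. Indeed, $c_S/2$ is the circumcenter of $0$ and the atoms in $S$. Taking $S=\{j\}$ gives $d_j\cdot(d_j^*-d_l^*)\ne0$ for $l\ne j$.
- **(G3)** No three of the $d_l^*$ are collinear. This follows from (G2) with $|S|=2$.

Solutions of (1) are orbits of the entire vector field
$$X:\qquad \dot t=\sum_l\rho_l,\qquad \dot z=\sum_l\rho_ld_l.$$
Fix an entire function $G$, and let
$$\mathcal V=\{X^nG=0\text{ for all }n\ge0\}.$$
This closed analytic set consists of the points whose local complex orbit lies in $\{G=0\}$. Consequently, a curve tangent to $X$ that meets $\mathcal V$ stays in $\mathcal V$.

### A.2 The Clean-Action End

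Let $\mathcal S=\{t:|\arg t|\le\pi/8\}$.

> **Proposition A.1 (Terminal noise).** *Every $Z\in\mathbb C^D$ is the limit of a unique solution $z_Z(t)$ of (1) as $t\to\infty$ in $\mathcal S$. The set*
> $$B=\{Z:\text{the graph of }z_Z\text{ lies in }\mathcal V\}$$
> *is closed and analytic. If $(z_n,t_n)\in\mathcal V$, $z_n\to Z$ and $t_n\to\infty$ in $\mathcal S$, then $Z\in B$.*
>
> *For almost every seed, $z(t)-ta$ has a real limit $Z$ for some atom $a$. The law of $Z$ gives zero mass to Lebesgue-null sets.*

*Proof.* Fix $b>0$. For $|z|\le b+3$ and large $t\in\mathcal S$, we have $|m_p|\le e^{-c|t|^2}$. Choose a large real $t_b$. Any solution starting with $|z|<b+2$ in the convex region $\mathcal S\cap\{\operatorname{Re}t\ge t_b\}$ extends over that region and has a limit. Its oscillation tends to zero uniformly as $t_b\to\infty$.

The map from $z(t_b)$ to the limit is thus holomorphic and uniformly close to the identity. By Cauchy's estimates, it is biholomorphic on $\{|z|<b+1\}$, with image containing $\{|Z|<b\}$. It identifies $B$ locally with $\mathcal V\cap\{t=t_b\}$, so $B$ is closed and analytic. The solutions through $(z_n,t_n)$ have limits in $B$ that tend to $Z$, so $Z\in B$.

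Finally, $z(t_b)$ has the law of $t_bx_1+x_0$, which has a density. With probability at least $\mathbb P(|x_0|<b)$, it lies within distance $b$ of $t_ba$ for some atom $a$. Apply the preceding diffeomorphism at each atom, and let $b\to\infty$. $\square$

### A.3 Motion Inside a Cone

Set $\omega=e^{\mathrm i\pi/4}$ and $P(z)=\operatorname{Re}(\omega z)\in\mathbb R^D$. For $j\ge1$, define the open convex cone
$$C_j=\{P:\ P\cdot d_j^*>P\cdot d_l^*\text{ for all }l\notin\{0,j\}\}.$$
These cones arise because, for bounded $z$ and $j,l\ge1$,
$$\frac{\log|\rho_l|}{|d_l|^2}-\frac{\log|\rho_j|}{|d_j|^2}=\operatorname{Re}(tz)\cdot(d_l^*-d_j^*)+O(1). \tag{4}$$

A *$j$-state* is a pair $(z,\kappa)$ with $P(z)\in C_j$ and $\kappa\in\mathbb C\setminus\{0\}$. It is *attained* if there are $(z_n,t_n)\in\mathcal V$ with
$$z_n\to z,\qquad |t_n|\to\infty,\qquad \frac{t_n}{|t_n|}\to\omega,\qquad \frac{\rho_j(z_n,t_n)}{t_n}\to\kappa.$$
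By a diagonal argument, the attained $j$-states are closed among all $j$-states.

Put $u=d_j/|d_j|$, and write $z=W+\zeta u$ with $W\cdot u=0$. Let $\varphi(\zeta)=e^{-\zeta^2/2}$ and $\Psi(\zeta)=\int_\zeta^{+\infty}\varphi$. The *label* of a state is $(W,h)$, where
$$h=w_0\Psi(\zeta)-\kappa\,e^{W^2/2}/|d_j|. \tag{5}$$
Keeping the label fixed means moving $z$ along $\mathbb Cd_j$ with
$$d\kappa=-\rho_0\,d_j\cdot dz. \tag{6}$$

We will use the following fact. For every $c\ne0$ and either sign, there is a sequence with
$$|\chi_n|\to\infty,\qquad \chi_n/|\chi_n|\to\omega^{\pm1},\qquad \varphi(\chi_n)/\chi_n\to c. \tag{7}$$
Take the appropriate root of $\chi_n^2=\pm4\pi\mathrm in-2\log(c\,\omega^{\pm1}\sqrt{4\pi n})$.

> **Proposition A.2 (Labels).** *Whether a $j$-state is attained depends only on its label. Let $A_j$ be the set of attained labels. If $Z=W+\zeta u$ satisfies $P(Z)\in C_j$, then*
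> $$Z\in B\iff (W,w_0\Psi(\zeta))\in A_j. \tag{8}$$

*Proof.* Fix a label $(W,h)$. Let $\zeta(r)$, $0\le r\le1$, be a smooth curve in the convex open set $\Lambda=\{\zeta:P(W+\zeta u)\in C_j\}$. Put $Q(r)=w_0\Psi(\zeta(r))-h$. We consider two cases:

1. $Q$ never vanishes.
2. $Q(r)=(1-r)Q(0)$, with $Q(0)\ne0$.

Curves of the first kind join any two states with this label, since the zeros of $w_0\Psi-h$ are discrete. Every zero in $\Lambda$ is the endpoint of a curve of the second kind, since $\Psi'\ne0$. We show that true solutions follow both kinds of curve.

*Changing the time variable.* Put $\chi=t|d_j|-\zeta$ and $\eta=\sum_{l\notin\{0,j\}}|\rho_l|$. The field $X$ gives
$$\dot\chi=|d_j|\rho_0+O(\eta),\qquad \dot\zeta=|d_j|\rho_j+O(\eta),\qquad \dot W=O(\eta).$$
For bounded $z$ and small $\eta$, it follows that
$$\frac{dz}{d\chi}=\frac{w_j\varphi(\chi)}{w_0\varphi(u\cdot z)}\,u+O\bigl(\eta(1+|\rho_j|)\bigr). \tag{9}$$

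Take any sequence as in (7), with the plus sign and $c=Q(0)/w_j$. Using continuous branches, let $\chi$ follow the curve
$$\chi_n(r)^2=\chi_n^2-2\log\frac{Q(r)}{Q(0)},\qquad \chi_n(0)=\chi_n.$$
In case 1, $\chi_n(r)=\chi_n+o(1)$. In case 2, $\chi_n(r)^2$ moves horizontally to $+\infty$ as $r\to1$. Hence $|\chi_n(r)|\ge|\chi_n|/2$ and $0<\arg\chi_n(r)\le\pi/4+o(1)$. In both cases,
$$w_j\varphi(\chi_n(r))\,\chi_n'(r)=-(1+o(1))\frac{\chi_n}{\chi_n(r)}\,Q'(r)\longrightarrow w_0\varphi(\zeta(r))\,\zeta'(r), \tag{10}$$
boundedly and pointwise for $r<1$.

*The other atoms are negligible.* Let $z$ range over a compact neighborhood of the curve $W+\zeta(r)u$ on which $P(z)\in C_j$. There $|\rho_j|\le C|\chi_n|$. If $\arg\chi$ is within a small fixed distance of $\pi/4$, then (4) gives $\eta\le e^{-c|\chi|}$. Otherwise $\operatorname{Re}t^2\ge c|t|^2$, which gives the same bound directly. The error in (9), integrated along $\chi_n(r)$, therefore tends to zero.

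Together with (10), this shows that the equation for $dz/dr$ converges to
$$\frac{dz}{dr}=\frac{\varphi(\zeta(r))}{\varphi(u\cdot z)}\,\zeta'(r)\,u.$$
The supremum of the difference over the neighborhood tends to zero in $L^1(dr)$. The limit equation is Lipschitz in $z$ and has the solution $W+\zeta(r)u$. By Grönwall's inequality, a true solution that starts $o(1)$ from this curve, at any value of $r$, stays $o(1)$ from it in both directions.

*Conclusion.* In case 1, start from a sequence attaining the state at $r=0$. The endpoints lie in $\mathcal V$ and satisfy $w_j\varphi(\chi_n(1))/\chi_n(1)\to Q(1)$. They therefore attain the state at $r=1$.

In case 2, put $Z=W+\zeta(1)u$, and choose $r_n\to1$ so fast that $\arg\chi_n(r_n)\to0$. If the state at $r=0$ is attained, stop at $r_n$. Proposition A.1 gives $Z\in B$.

Conversely, let $Z\in B$, and take $\chi_n$ from (7). By Rouché's theorem, the equation
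$$t|d_j|-u\cdot z_Z(t)=\chi_n(r_n)$$
has a solution within distance one of $(\chi_n(r_n)+\zeta(1))/|d_j|$. Start from that point of $\mathcal V$ and run back to $r=0$. This attains the state at $r=0$. $\square$

The set $A_j$ is closed among all labels, since nearby labels are represented by nearby states. For some cones it is also analytic.

> **Proposition A.3 (Analyticity).** *If $d_j\in C_j$, then every pair $(W,h)$ is a label, and $A_j$ is analytic in the region $h\ne0$.*

*Proof.* For every $W$, the set $\Lambda$ now contains a half-plane $\operatorname{Re}(\omega\zeta)>\text{const}$. Given $h\ne0$, take $\zeta_n$ as in (7), with the minus sign and $c=h/w_0$. The standard asymptotic $\Psi(\zeta)\sim\varphi(\zeta)/\zeta$ in $|\arg\zeta|\le\pi/2$ gives
$$w_0\Psi(\zeta_n+y/\zeta_n)\to he^{-y}$$
locally uniformly in $y$. By Hurwitz's theorem, $w_0\Psi(\zeta)=h$ has a solution in $\Lambda$. Near the corresponding $Z$, the map $Z\mapsto(W,w_0\Psi(\zeta))$ is biholomorphic. By (8), it identifies $B$ with $A_j$. $\square$

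### A.4 Crossing a Wall

For distinct $j,k\ge1$, define the wall
$$\Gamma_{jk}=\{P:\ P\cdot d_j^*=P\cdot d_k^*>P\cdot d_l^*\text{ for all }l\notin\{0,j,k\}\}.$$
By (G2), both $d_j$ and $d_k$ are transverse to it, and the real numbers
$$\alpha=d_k\cdot(d_j-d_k),\qquad \beta=d_j\cdot(d_j-d_k)$$
are nonzero. When $P(z)\in\Gamma_{jk}$ and $\kappa\ne0$, call $(z,\kappa)$ *$j$-attained* if its label (5) lies in $A_j$.

> **Proposition A.4 (Wall crossing).** *Let $P(z_*)\in\Gamma_{jk}$ and $\mu\ne0$. Then $(z_*,\mu/\alpha)$ is $j$-attained if and only if $(z_*,\mu/\beta)$ is $k$-attained.*

*Proof.* Exchanging $j$ and $k$ replaces $(\alpha,\beta)$ by $(-\beta,-\alpha)$, so one direction suffices. By transversality and Proposition A.2, there is an attained $j$-state $(z,\kappa)$ within any given distance $\delta$ of $(z_*,\mu/\alpha)$. Let $(z_n,t_n)$ attain it, and put $R=|t_n|$. Constants below are independent of $\delta$, and $n$ is large in terms of $\delta$.

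Write $E=\rho_k/\rho_j=e^\xi$. By (4), initially
$$\operatorname{Re}\xi=-(\lambda+o(1))R,\qquad \lambda=|d_k|^2P(z)\cdot(d_j^*-d_k^*)\in(0,C\delta].$$
We use $\xi$ as time. Starting from the principal logarithm, move it vertically to $\operatorname{Im}\xi=\pi/2$ and then horizontally to $\operatorname{Re}\xi=\lambda R$. On this route $E$ is either tiny or purely imaginary. Hence
$$|1+E|\asymp|\alpha+\beta E|\asymp1+|E|.$$

Consider the region where
$$|z-z_*|,\qquad |t-t_n|,\qquad |(\alpha\rho_j+\beta\rho_k)/t_n-\mu| \tag{11}$$
are all below a small fixed constant. There $|\rho_j|+|\rho_k|\asymp R$ and $\rho_0=O(1)$. All remaining weights are exponentially small, by (4). Thus
$$m_p=\frac{d_j+Ed_k}{1+E}+O(1/R)=O(1).$$
Along a solution, $(\log\rho_l)'=(td_l-z)\cdot(m_p-d_l)$, so
$$(\log\rho_j)'=-\frac{t\beta E}{1+E}+O(1),\qquad (\log\rho_k)'=\frac{t\alpha}{1+E}+O(1).$$
It follows that
$$\frac{d\xi}{dt}=t\,\frac{\alpha+\beta E}{1+E}+O(1),\qquad \frac{d}{dt}(\alpha\rho_j+\beta\rho_k)=O(R).$$
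The first derivative has modulus comparable to $R$. So $\xi$ is a valid time variable, and its route corresponds to a $t$-curve of length $O(\delta)$. All three quantities in (11) remain $O(\delta)$. For small $\delta$, the solution therefore stays in the region and completes the route.

At the endpoint, $|\rho_k|\asymp R$ and $\log|\rho_j|=-\lambda R+O(\log R)$. Pass to a subsequence along which $(z,\rho_k/t)\to(z',\kappa')$. By (4),
$$P(z')\cdot(d_k^*-d_j^*)=\lambda/|d_j|^2>0.$$
Hence $(z',\kappa')$ is an attained $k$-state within $O(\delta)$ of $(z_*,\mu/\beta)$. Let $\delta\to0$ and use the closedness of $A_k$. $\square$

### A.5 Proof of Theorem 1

By Proposition A.1, almost every path ends at some atom. Take that atom as $d_0$, and let $Z\in\mathbb R^D$ be the terminal limit.

**Step 0: The exceptional seeds.** Let $H_{jl}=\{P:P\cdot(d_j^*-d_l^*)=0\}$. Call a real line in direction $d_j$ *generic* if it meets the hyperplanes $H_{jl}$, $l\notin\{0,j\}$, at distinct points. By (G3), the nongeneric lines form a finite union of proper subspaces of $\mathbb R^D/\mathbb Rd_j$. By (G2), turning at $H_{jl}$ from direction $d_j$ to direction $d_l$ is a linear isomorphism between the two spaces of lines.

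Consequently, for $Z$ outside a countable union of hyperplanes, $P(Z)=Z/\sqrt2$ lies in some $C_j$, and every line obtained from $P(Z)+\mathbb Rd_j$ by finitely many turns is generic. By Proposition A.1, this holds for almost every seed. The condition does not involve $G$.

Fix such a seed, and let $G$ vanish on an interval of its path. Then $Z\in B$, so (8) gives a label in $A_j$. The *real line* of a label $(W,h)$ is $P(W)+\mathbb Rd_j$.

**Step 1: Reaching a cone with $d_j\in C_j$.** Suppose that $d_j\notin C_j$. Then the real line of the current label, traversed in direction $d_j$, leaves $C_j$. By genericity it leaves through a wall $\Gamma_{jk}$. At this wall $d_j\cdot d_k^*>1$, which forces $|d_k|<|d_j|$.

The points of $W+\mathbb Cd_j$ above the exit point form a real line, and $\kappa$ has only isolated zeros on it. Choose a point with $\kappa\ne0$ and apply Proposition A.4. This gives a label in $A_k$ whose real line is the turned line.

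The lengths $|d_j|$ strictly decrease, so the procedure stops. From now on, $d_j\in C_j$, and $(W,h)\in A_j$ has a generic real line.

**Step 2: Freeing $h$.** Traversed backwards, this line leaves $C_j$ through a wall $\Gamma_{jk}$. Choose a point $z_*$ above the exit point with $\kappa\ne0$. Since $\omega^2=\mathrm i$, the map $P$ is constant on the real plane
$$z=z_*+\omega(y_1d_j+y_2d_k),\qquad y_1,y_2\in\mathbb R.$$

Go around a small coordinate rectangle with a corner at $z_*$. Keep the $j$-label fixed on the sides parallel to $d_j$ and the $k$-label fixed on the other sides. Use Proposition A.4 at the corners. Let $\mu=\alpha\kappa$ on the former sides and $\mu=\beta\kappa$ on the latter. Then $\mu$ is continuous around the loop and stays nonzero. By (6), its total change is the integral of
$$-\omega\rho_0(z)\bigl(\alpha|d_j|^2\,dy_1+\beta|d_k|^2\,dy_2\bigr).$$
The exterior derivative of this form is
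$$\mathrm i\,\rho_0(z)\ z\cdot\bigl(\beta|d_k|^2d_j-\alpha|d_j|^2d_k\bigr)\,dy_1\wedge dy_2.$$
The vector in parentheses is a nonzero real vector in $\operatorname{span}\{d_j,d_k\}$. So this derivative does not vanish identically near $z_*$.

The change in $\mu$ is therefore a nonconstant continuous function of the side lengths. We return to $z_*$ with uncountably many values of $\kappa$, and hence of $h$. By Proposition A.3 and closedness, $(W,h')\in A_j$ for every $h'\in\mathbb C$.

**Step 3: Freeing $W$.** Define
$$\mathcal A=\{z\in\mathbb C^D:\ (W(z),h')\in A_j\text{ for all }h'\in\mathbb C\}.$$
By closedness it suffices to require this for $h'\ne0$. So $\mathcal A$ is an intersection of analytic sets and is analytic. By Step 2, it contains $z_*+\mathbb Cd_j$. We claim that
$$z\in\mathcal A,\quad P(z)\in\Gamma_{jl}\quad\Longrightarrow\quad z+\mathbb Cd_l\subset\mathcal A. \tag{12}$$
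Indeed, cross the wall at $z$, move to $z+\omega yd_l$ for real $y$, and cross back. This adds a constant to $\kappa$, and it is allowed for all but at most two initial values of $\kappa$. Closedness gives $z+\omega yd_l\in\mathcal A$. Analyticity extends this to complex $y$.

Now suppose that $z_*+U_{\mathbb C}\subset\mathcal A$, where $U=\operatorname{span}\{d_l:l\in S\}$, $j\in S$ and $|S|<D$. On the real affine space $P(z_*)+U$, consider the functions
$$f_l(P)=P\cdot(d_j^*-d_l^*),\qquad l\notin\{0,j\}.$$
This space contains our generic line. So the $f_l$ are nonconstant and pairwise nonproportional, and the polyhedron $\{f_l>0\text{ for all }l\}$ is nonempty.

Some facet of this polyhedron comes from an index $l\notin S$. Otherwise, it would be cut out by the $f_l$ with $l\in S\setminus\{j\}$, which are constant in the direction $c_S$ of (G2). It would then contain a full line in that direction. This forces $c_S\cdot d_l^*=1$ for every $l\ge1$, contradicting (G2), because $N-1\ge D>|S|$.

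By nonproportionality, the relative interior of this facet lies in $\Gamma_{jl}$. Its preimage under $P$ in $z_*+U_{\mathbb C}$ is an open piece of a real hyperplane, which lies in no proper complex analytic subset. For each $y\in\mathbb C$, (12) shows that the analytic set
$$\{z\in z_*+U_{\mathbb C}:\ z+yd_l\in\mathcal A\}$$
contains this piece. It is therefore all of $z_*+U_{\mathbb C}$, and we may add $l$ to $S$. By (G1) and induction, $\mathcal A=\mathbb C^D$.

**Step 4: Conclusion.** By (8), $B$ contains the nonempty open set $\{Z:P(Z)\in C_j\}$. By Proposition A.1, the graphs of the corresponding solutions cover a nonempty open subset of $\mathbb C^{D+1}$. The function $G$ vanishes there, so $G\equiv0$. $\square$
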